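# The Lagrange Multiplier Rule for Multiple Integrals with 2-Regular Differential Constraints

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbf R^n$ be a bounded domain with $C^\infty$ boundary, and let $Z=\mathbf R^n\times\mathbf R^m\times\mathbf R^{m\times n}$ be the space of points $z=(x,u,p)$. Let $L:Z\to\mathbf R$ and $g:Z\to\mathbf R^k$ be of class $C^\infty$, and let $Q\subset\mathbf R^k$ be closed and convex. Writing $ju(x)=(x,u(x),Du(x))$, we study the Lagrange problem

$$J(u)=\int_\Omega L(ju)\,dx\to\min,\qquad g(ju(x))\in Q\ \text{ a.e. in }\Omega. \tag{1}$$

For $Q=\{0\}$, the constraint is a system of first-order partial differential equations. The multiplier rule asserts that a local solution is a stationary point of

$$\lambda_0J(u)+\langle\mu,g(ju)\rangle \tag{2}$$

for some nonzero pair $(\lambda_0,\mu)$. For $n=1$, $Q=\{0\}$, and $\operatorname{rank}g_p=k$, this is classical (see [3, Chapter 2]). For multiple integrals, it is false in general, even if $\mu$ is allowed to be a distribution (Example 1). The obstacle is that a nonelliptic linearized system need not have a closed image. The positive results known to us concern special classes of constraints: certain two-dimensional systems [4], systems solved for the derivatives [5, 6], and elliptic constraints in elasticity [7, 8]. In general treatments, the existence of multipliers is taken as a hypothesis (see, e.g., [9]).

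Our starting point is the paper [1] by Avakov, Arutyunov, and Izmailov on the problem $f(u)\to\min$, $F(u)\in K$, where $F:X\to Y$ acts between Banach spaces and $K$ is closed and convex. Their necessary conditions rest on 2-regularity in a direction $h$. For $K=\{0\}$, this notion goes back to [2] and reads

$$\operatorname{im}F'(\bar u)+F''(\bar u)[h,\ker F'(\bar u)]=Y. \tag{3}$$

They left open whether all the multipliers of their generalized Lagrangian exist without additional closedness assumptions. In the last section we show that they need not. We also show that, for equality constraints and a twice differentiable objective, (3) with $h\in\ker F'(\bar u)$ can replace the closedness of $\operatorname{im}F'(\bar u)$ in the ordinary Lagrange principle.

Verifying (3) for problem (1) would still require solving the linearized system. Our purpose is to obtain the same effect from pointwise conditions on $g_p$ and $g_{pp}$. We prove the multiplier rule on the whole of $\bar\Omega$, together with a Legendre–Clebsch condition, in two situations.

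In Theorem 2, the solution is of class $C^1$ and is compared with Lipschitz functions. The second derivatives of $g$ along rank-one fields in $\ker g_p$ must span $\mathbf R^k$ modulo the directions of $Q$. The boundary values may be fixed or free, and $\mu$ is a measure. In Theorem 3, the solution is of class $C^{1,\beta}$ and is compared with $C^1$ functions, and the boundary values are free. There the second derivatives, taken along a narrower class of fields, need only make up for the failure of ellipticity. Under a restriction on the dimensions, both hypotheses hold for a generic underdetermined system at every solution having a noncharacteristic covector at each point (Proposition 1). Neither theorem assumes analyticity or solvability of the linearized system.

The idea that second derivatives can make equality constraints behave like inequalities is known in finite codimension [10, 11] and in the relaxation of membranes [12]. Our variations are built by the convex integration method of Nash, Kuiper, and Gromov [13–15]. We use a lemma of Müller and Šverák [16], and the interpolation between a decreasing and a growing norm follows [17].

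The norms of $L^\infty$ and $W^{1,\infty}$ are denoted by $\|\cdot\|_0$ and $\|\cdot\|_1$. The Hölder norms on $\bar\Omega$ are denoted by $\|\cdot\|_\alpha$, $\|\cdot\|_{1,\alpha}$, and $\|\cdot\|_{2,\alpha}$. A bounded function is called piecewise continuous if it is continuous on an open subset of $\Omega$ of full measure. After subtracting a constant from $g$, we assume that $0$ lies in the relative interior of $Q$. We set $E=\operatorname{span}Q$ and let $\Pi$ be the orthogonal projection onto $E^\perp$. A feasible function $\bar u\in C^1(\bar\Omega)$ is fixed throughout, and a bar over a function on $Z$ means composition with $j\bar u$. Finally,

$$Av=\bar g_uv+\bar g_pDv,\qquad J'v=\int_\Omega(\bar L_uv+\bar L_pDv)\,dx,\qquad \sigma(x,\xi)a=\bar g_p(x)(a\otimes\xi).$$

A covector $\xi$ is noncharacteristic at $x$ if the symbol $\sigma(x,\xi):\mathbf R^m\to\mathbf R^k$ is onto.

## 2-REGULARITY CONDITIONS AND TANGENT DIRECTIONS

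**Definition 1.** A *wave field* is a mapping $w=a\otimes\xi$, with $a\in C^\infty(Z,\mathbf R^m)$ and $\xi\in C^\infty(Z,\mathbf R^n)$, such that $g_pw=0$ on $Z$. We put

$$q_w=g_{pp}[w,w],\qquad \ell_w=L_{pp}[w,w].$$

The field is *plane* if $\xi$ is a nonzero constant and $g_p(b\otimes\xi)=q_w$ for some $b\in C^\infty(Z,\mathbf R^m)$.

A field defined near one point of $Z$ can be extended by means of a cutoff function. If $\xi$ is noncharacteristic at $x$, then the mapping $a\mapsto g_p(z)(a\otimes\xi)$ has a right inverse depending smoothly on $z$ near $j\bar u(x)$. Hence every $a\otimes\xi$ with $a\in\ker\sigma(x,\xi)$ is the value of a plane wave field at that point.

Let $S(x)$ be the linear span of all the vectors $\bar q_w(x)$, and let $S_0(x)$ be the span of those given by plane fields.

**Definition 2.** The constraint is *fully 2-regular* at $\bar u$ if

$$S(x)+E=\mathbf R^k\qquad\forall x\in\bar\Omega. \tag{4}$$

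It is *symbolically 2-regular* at $\bar u$ if

$$\operatorname{im}\sigma(x,\xi)+S_0(x)+E=\mathbf R^k\qquad\forall x\in\bar\Omega,\ \forall\xi\ne0. \tag{5}$$

Condition (5) is an analogue of (3) in which the derivative is replaced by its symbol. Note that waves with one covector may compensate for the degeneracy of the symbol at another.

We treat two settings in parallel.

In the *Lipschitz setting*, $\mathcal Y$ denotes the continuous functions on $\bar\Omega$, scalar or vector-valued, and $V$ is any linear subspace of $C^1(\bar\Omega,\mathbf R^m)$. The admissible functions are $\bar u+v+\varphi$, where $v\in V$ and $\varphi$ is Lipschitz and vanishes on $\partial\Omega$. Thus $V$ describes the boundary conditions.

In the *Hölder setting*, $\bar u\in C^{1,\beta}(\bar\Omega)$ with $0<\beta<1$, $\mathcal Y=C^\beta(\bar\Omega)$, and $V=C^{1,\beta}(\bar\Omega,\mathbf R^m)$. All functions in $C^1(\bar\Omega,\mathbf R^m)$ are admissible, and only plane wave fields are used.

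In both settings, $\bar u$ is a *local solution* if it minimizes $J$ among the feasible admissible functions close to it in $\|\cdot\|_1$. For a family of fields $w_i$, we write $q_i$ and $\ell_i$ for $q_{w_i}$ and $\ell_{w_i}$.

The first lemma shows that an oscillation of amplitude $\tau^{1/2}$ changes both the constraint and the objective by only $O(\tau)$.

**Lemma 1.** *Let $w_1,\dots,w_s$ be wave fields. Let $0<\tau\le1$ and $\|u-\bar u\|_1\le1$, and let $\rho_i$ be functions with $0\le\rho_i\le\tau$. In each of the cases* (a) *and* (b) *below, there is a function $\varphi$ such that*

$$\|\varphi\|_0\le C\tau^{3/2},\qquad\|\varphi\|_1\le C\tau^{1/2}, \tag{6}$$

$$\Big\|g(j(u+\varphi))-g(ju)-\sum\rho_iq_i(ju)\Big\|_0\le C\tau^{3/2}, \tag{7}$$

$$\Big|J(u+\varphi)-J(u)-\sum\int_\Omega\rho_i\ell_i(ju)\,dx\Big|\le C\tau^{3/2}. \tag{8}$$

(a) *If $Du$ and the $\rho_i$ are piecewise continuous, then $\varphi$ is Lipschitz, vanishes on $\partial\Omega$, and has a piecewise continuous gradient.*

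(b) *If the fields are plane and $1+\|u\|_{1,\beta}+\sum\|\rho_i\|_\beta\le H$, then $\|\varphi\|_{1,\beta}\le CH\tau^{-4s}$.*

*The constant $C$ is independent of $u$, $\rho_i$, $\tau$, and $H$.*

**Proof.** It suffices to treat one field $w=a\otimes\xi$ under any fixed bound on $\|u\|_1$. Indeed, the fields can then be applied one after another, and each step changes $q_i(ju)$ and $\ell_i(ju)$ by $O(\tau^{1/2})$. If (6) holds, then, for $\Phi=g$ or $\Phi=L$,

$$\Phi(j(u+\varphi))-\Phi(ju)=\Phi_p(ju)D\varphi+\tfrac12\Phi_{pp}(ju)[D\varphi,D\varphi]+O(\tau^{3/2}). \tag{9}$$

(a) We use the following case of [16, Lemma 3.1]. Given a rank-one matrix $P$, a cube, and $\delta>0$, there is a Lipschitz, countably piecewise affine function $\varphi$ that vanishes on the boundary of the cube and satisfies $|\varphi|\le\delta$ and $\operatorname{dist}(D\varphi,\{P,-P\})\le\delta$ a.e.

Cover $\Omega$, up to a null set, by countably many disjoint open cubes on which $ju$ and $\rho$ oscillate by at most $\tau^{3/2}$. Let $z_0$ and $\rho_0$ be their values at the center of a cube. Apply the cited result with $P=\sqrt{2\rho_0}\,w(z_0)$ and $\delta=\tau^{3/2}$, taking $\varphi=0$ if $P=0$. The resulting functions form a Lipschitz function on $\Omega$ that satisfies (6).

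The quadratic term in (9) equals $\rho\,\Phi_{pp}[w,w](ju)+O(\tau^{3/2})$, and the linear term equals $\Phi_p(z_0)D\varphi+O(\tau^{3/2})$. Now (7) follows from $g_p(z_0)P=0$, and (8) follows because $D\varphi$ has zero integral over each cube.

(b) Put $l=(\tau^3/H)^{1/\beta}\le\tau^3$. Over distances at most $l$, the functions $ju$, $\rho$, and $\sqrt\rho$ change by $O(\tau^{3/2})$. For a function $h$ on $\bar\Omega$, let $h_l$ be its mollification at scale $l$, with the kernel restricted to $\Omega$ and normalized to have integral one. If $h$ is $\sqrt\rho$ or $\rho$ times a fixed smooth function of $ju$, then

$$\|h_l-h\|_0\le C\tau^{3/2},\qquad\|D^ih_l\|_0\le C\tau^{1/2}l^{-i},\quad i=0,1,2. \tag{10}$$

Set $\omega=1/(\tau l)$, $\theta=\omega\langle\xi,x\rangle$, and

$$\varphi=\frac2\omega\big(\sqrt\rho\,a(ju)\big)_l\sin\theta-\frac1{2\omega}\big(\rho\,b(ju)\big)_l\sin2\theta .$$

By (10), estimate (6) holds and $\|D^2\varphi\|_0\le C\tau^{1/2}\omega$. Hence $\|\varphi\|_{1,\beta}\le C\omega^\beta\le CH\tau^{-4}$. Moreover,

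$$D\varphi=2\sqrt\rho\,w(ju)\cos\theta-\rho\,b(ju)\otimes\xi\,\cos2\theta+O(\tau^{3/2}).$$

For $\Phi=g$, the right-hand side of (9) is therefore $\rho q_w(ju)(2\cos^2\theta-\cos2\theta)+O(\tau^{3/2})$, which gives (7). For $\Phi=L$, it is

$$\rho\,\ell_w(ju)+h^1\cos\theta+h^2\cos2\theta+O(\tau^{3/2}),$$

where $h^1$ and $h^2$ satisfy (10). Replace these two functions by their mollifications and integrate by parts in the direction $\xi$. The oscillating terms then contribute $O(\tau^{3/2})+O(\tau^{1/2}/(\omega l))=O(\tau^{3/2})$ to the integral. This proves (8). ∎

To a family $w_1,\dots,w_d$ with $d\ge1$, we assign the operator

$$B(v,r)=\Pi\Big(Av+\sum_{i=1}^dr_i\bar q_i\Big),\qquad v\in V,\ r_i\in\mathcal Y .$$

**Lemma 2.** *In the Hölder setting, suppose that*

$$\operatorname{im}\Pi\sigma(x,\xi)+\operatorname{span}\{\Pi\bar q_1(x),\dots,\Pi\bar q_d(x)\}=E^\perp\qquad\forall x\in\bar\Omega,\ \forall\xi\neq0. \tag{11}$$

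*Then there are finitely many functions $e_j\in C^\beta(\bar\Omega,E^\perp)$ and a linear mapping $e\mapsto(v,r,c)$ on $C^\beta(\bar\Omega,E^\perp)$ such that*

$$e=B(v,r)+\sum c_je_j,\qquad\|v\|_{1,\alpha}+\|r\|_\alpha+|c|\le C_\alpha\|e\|_\alpha\quad\forall\alpha\in(0,\beta]. \tag{12}$$

*In particular, $\operatorname{im}B$ is closed and has finite codimension. If $B$ is onto, then it has a linear right inverse $T$ obeying the same bounds.*

**Proof.** Write $\Pi Av=\sum_{i=1}^nA_i\partial_iv+A_0v$, and let $P$ be the matrix with columns $\Pi\bar q_i$. Choose smooth matrices $\tilde A_i$ and $\tilde P$ uniformly close to $A_i$ and $P$. For an $E^\perp$-valued function $\psi$ vanishing on $\partial\Omega$, put

$$v=\sum\tilde A_i^{\mathsf T}\partial_i\psi,\qquad r=\tilde P^{\mathsf T}\Delta\psi,\qquad\mathcal L\psi=B(v,r).$$

The second-order system $\mathcal L$ has $C^\beta$ coefficients. For $|\xi|=1$, its principal symbol is close to $(\Pi\sigma)(\Pi\sigma)^{\mathsf T}+PP^{\mathsf T}$, which is positive definite by (11). Thus $\mathcal L$ is strongly elliptic.

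We use three facts from the Schauder theory of the Dirichlet problem for such systems [18]. The operator $\mathcal L:C^{2,\beta}\to C^\beta$, with zero boundary values, is Fredholm. For $0<\alpha\le\beta$, one has $\|\psi\|_{2,\alpha}\le C_\alpha(\|\mathcal L\psi\|_\alpha+\|\psi\|_0)$. Finally, if $\psi\in C^{2,\alpha}$ and $\mathcal L\psi\in C^\beta$, then $\psi\in C^{2,\beta}$.

Let the $e_j$ be a basis of a complement of $\operatorname{im}\mathcal L$ in $C^\beta$, and require $\psi$ to be $L^2$-orthogonal to $\ker\mathcal L$. Then $(\psi,c)\mapsto\mathcal L\psi+\sum c_je_j$ is a bijection onto $C^\beta$. By the third fact, it remains injective for $\psi\in C^{2,\alpha}$. The second fact and the compactness of the embedding $C^{2,\alpha}\subset C$ now give

$$\|\psi\|_{2,\alpha}+|c|\le C_\alpha\Big\|\mathcal L\psi+\sum c_je_j\Big\|_\alpha ,$$

and (12) follows. The image of a bounded operator between Banach spaces is closed whenever it has finite codimension. If $B$ is onto, we obtain $T$ by choosing a preimage of each $e_j$. ∎

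In the Lipschitz setting, we call a family $w_1,\dots,w_d$ *basic* if the vectors $\Pi\bar q_i(x)$ span $E^\perp$ for every $x\in\bar\Omega$. In the Hölder setting, we call it *basic* if (11) holds and $B$ is onto. The next statement plays the role of the estimate lemma in [1]. Its essential feature is that the objective changes by much less than the distance traveled.

**Lemma 3.** *Let $w_1,\dots,w_d$ be a basic family, and let $N\ge21d$. There are $C,\tau_0>0$ with the following property. Suppose that $0<\tau\le\tau_0$, $\|u-\bar u\|_1\le\tau^{1/3}$, and*

$$\Big\|\Pi\Big(g(ju)+\tau\sum_{i=1}^dq_i(ju)\Big)\Big\|_0\le\tau^{6/5}. \tag{13}$$

*Suppose also that $Du$ is piecewise continuous in the Lipschitz setting, and that $\|u\|_{1,\beta}\le\tau^{-N}$ in the Hölder setting. Then there is a function $\tilde u$ such that $\Pi g(j\tilde u)=0$ a.e. and*

$$\|\tilde u-u\|_1\le C\tau^{1/2},\qquad\|\tilde u-u\|_0+\|g(j\tilde u)-g(ju)\|_0+|J(\tilde u)-J(u)|\le C\tau. \tag{14}$$

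*In the Lipschitz setting, $\tilde u=u$ on $\partial\Omega$. In the Hölder setting, $\tilde u\in C^1(\bar\Omega)$.*

**Proof.** In the Hölder setting, put $\vartheta=1/(20N)$ and $\alpha=\vartheta\beta$, so that

$$\|e\|_\alpha\le C\|e\|_0^{1-\vartheta}\|e\|_\beta^{\vartheta}. \tag{15}$$

Let $\|\cdot\|_*$ stand for $\|\cdot\|_{1,\alpha}$ in this setting and for $\|\cdot\|_1$ in the other. For small $\tau_0$, the hypotheses and (15) give $\|u-\bar u\|_*\le\tau^{1/4}$.

We describe one step of an iteration. In place of $\|u-\bar u\|_1\le\tau^{1/3}$, the step uses only the bound $\|u-\bar u\|_*\le\delta$, where $\delta>0$ is small and independent of $\tau$.

Let $e$ be the function whose norm is taken in (13), and let $B_u$ be the operator $B$ with its coefficients evaluated at $ju$. We first solve

$$B_u(v,r)=-e,\qquad\|v\|_1+\|r\|_0\le C\tau^{11/10}. \tag{16}$$

In the Lipschitz setting, take $v=0$. For small $\delta$, the matrix with columns $\Pi q_i(ju)$ has a uniformly bounded right inverse depending continuously on $ju$. This yields a piecewise continuous $r$.

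In the Hölder setting, $\|e\|_\beta\le C\tau^{-N}$, so (13) and (15) imply $\|e\|_\alpha\le C\tau^{11/10}$. The coefficients of $B_u-B$ are $O(\delta)$ in $C^\alpha$ and $O(\tau^{-N})$ in $C^\beta$. Hence, for small $\delta$, the operator $R=(B_u-B)T$ satisfies

$$\|Rh\|_\alpha\le\tfrac14\|h\|_\alpha,\qquad\|Rh\|_\beta\le\tfrac14\|h\|_\beta+C_1\tau^{-N}\|h\|_\alpha .$$

Its norm is thus at most $1/2$ with respect to both $\|h\|_\alpha$ and $\|h\|_\beta+4C_1\tau^{-N}\|h\|_\alpha$. Therefore $(v,r)=-T(I+R)^{-1}e$ satisfies (16), and $\|v\|_{1,\beta}+\|r\|_\beta\le C\tau^{-N}$.

Now put $\tau'=\tau^{6/5}$ and $\rho_i=\tau+r_i-\tau'$. For small $\tau_0$, we have $0\le\rho_i\le2\tau$. Apply Lemma 1 to $u+v$ with these weights, and let $u'=u+v+\varphi$. By (7) and (16),

$$\Pi g(ju')=\Pi g(ju)+B_u(v,r)+(\tau-\tau')\sum\Pi q_i(ju)+O(\tau^{3/2})=-\tau'\sum\Pi q_i(ju')+O(\tau^{3/2}).$$

Since $(6/5)^2<3/2$, the pair $(u',\tau')$ satisfies (13). By (6)–(8) and (16), estimates (14) hold with $u'$ in place of $\tilde u$. In the Lipschitz setting, $Du'$ is piecewise continuous and $u'=u$ on $\partial\Omega$. In the Hölder setting, $N>20d$ implies

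$$\|u'\|_{1,\beta}\le C\tau^{-N-4d}\le(\tau')^{-N}.$$

In both settings, $\|u'-u\|_*\le\tau^{1/4}$; in the Hölder setting this follows from (15).

Repeat the step with the parameters $\tau^{(6/5)^j}$, $j=0,1,\dots$. For small $\tau_0$, each parameter is at most half the preceding one, and all iterates remain within $\delta$ of $\bar u$ in $\|\cdot\|_*$. They converge in $\|\cdot\|_1$ to a function $\tilde u$. Summing the estimates for the steps gives (14), and passing to the limit in (13) gives $\Pi g(j\tilde u)=0$. ∎

**Theorem 1.** *In either setting, let $w_1,\dots,w_s$ be wave fields, the first $d$ of which form a basic family. Let $v\in V$ and $r_i,y\in\mathcal Y$ satisfy*

$$\bar g+Av+\sum_{i=1}^sr_i\bar q_i=y. \tag{17}$$

*Suppose that all $r_i\ge0$ and that, for some $c\in(0,1)$, we have $r_1,\dots,r_d\ge c$ and $y(\bar\Omega)\subset(1-c)Q$.*

*Then, for all small $\varepsilon>0$, there is a feasible admissible function $u_\varepsilon$ such that $\|u_\varepsilon-\bar u\|_1=O(\varepsilon^{1/2})$, $\|u_\varepsilon-\bar u-\varepsilon v\|_0=o(\varepsilon)$, and*

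$$J(u_\varepsilon)=J(\bar u)+\varepsilon\Big(J'v+\sum_{i=1}^s\int_\Omega r_i\bar\ell_i\,dx\Big)+o(\varepsilon).$$

**Proof.** Put $\tau=\varepsilon^{6/5}$. Apply Lemma 1 to $\bar u+\varepsilon v$ with the weights $\varepsilon r_i-\tau$ for $i\le d$ and $\varepsilon r_i$ for $i>d$. These weights lie in $[0,C\varepsilon]$. By (17), the resulting function $u$ satisfies

$$g(ju)=(1-\varepsilon)\bar g+\varepsilon y-\tau\sum_{i=1}^dq_i(ju)+O(\varepsilon^{3/2}).$$

Since $\Pi\bar g=\Pi y=0$, inequality (13) holds for small $\varepsilon$. In addition, $\|u-\bar u\|_1=O(\varepsilon^{1/2})$, and $\|u\|_{1,\beta}=O(\varepsilon^{-4s})$ in the Hölder setting. Thus Lemma 3 applies with $N=21s$. Put $u_\varepsilon=\tilde u$. The asserted estimates follow from (6), (8), and (14).

It remains to check feasibility. We have $g(ju_\varepsilon)=(1-\varepsilon)\bar g+\varepsilon y+e$, where $e$ is $E$-valued and $\|e\|_0=O(\tau)$. For small $\varepsilon$, the values of $e/(c\varepsilon)$ lie in $Q$. Hence $g(ju_\varepsilon)$ is a convex combination of the $Q$-valued functions $\bar g$, $y/(1-c)$, and $e/(c\varepsilon)$. ∎

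## NECESSARY CONDITIONS

If $\bar u$ is a local solution, then Theorem 1 yields the direct condition

$$J'v+\sum\int_\Omega r_i\bar\ell_i\,dx\ge0 \tag{18}$$

for all data satisfying its hypotheses. We now pass to the Lagrangian form.

**Theorem 2.** *Let $\bar u\in C^1(\bar\Omega)$ be a local solution to problem* (1) *in the Lipschitz setting, and let* (4) *hold.*

*Then there are a number $\lambda_0\ge0$ and an $\mathbf R^k$-valued Radon measure $\mu$ on $\bar\Omega$, not both zero, such that*

$$\lambda_0J'v+\langle\mu,Av\rangle=0\qquad\forall v\in V, \tag{19}$$

$$\langle\mu,y-\bar g\rangle\le0\qquad\forall y\in\mathcal Y\text{ with values in }Q, \tag{20}$$

*and, for every wave field $w$,*

$$\lambda_0\int_\Omega r\bar\ell_w\,dx+\langle\mu,r\bar q_w\rangle\ge0\qquad\forall r\in\mathcal Y,\ r\ge0. \tag{21}$$

**Theorem 3.** *Let $\bar u\in C^{1,\beta}(\bar\Omega)$ be a local solution to problem* (1) *in the Hölder setting, that is, among $C^1$ functions with free boundary values. Let* (5) *hold.*

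*Then there are $\lambda_0\ge0$ and $\mu\in C^\beta(\bar\Omega,\mathbf R^k)^*$, not both zero, that satisfy* (19), (20), *and, for every plane wave field,* (21). *The functional $\mu$ is continuous in every norm $\|\cdot\|_\alpha$, $0<\alpha\le\beta$, and is therefore determined by its values on smooth functions.*

Equation (19) is the weak Euler–Lagrange equation for (2). Inequality (21) is the Legendre–Clebsch condition, and one pair $(\lambda_0,\mu)$ serves for all the fields.

**Proof of Theorems 2 and 3.** We first find a basic family. In the Lipschitz setting, it exists by (4) and the compactness of $\bar\Omega$.

In the Hölder setting, (5) and compactness give a family satisfying (11). Let $\mathcal R$ be the union of the images of $B$ over all finite families of plane fields. By Lemma 2, this subspace contains a closed subspace of finite codimension, so it is closed. If $\mathcal R\ne C^\beta(\bar\Omega,E^\perp)$, take a nonzero functional $\nu$ annihilating $\mathcal R$. Then $\lambda_0=0$ and $\mu=\nu\circ\Pi$ satisfy (19)–(21). Otherwise, adding finitely many fields puts all the $e_j$ in $\operatorname{im}B$, and the family becomes basic.

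Suppose now that $w_1,\dots,w_d$ is a basic family. Let $\mathcal C\subset\mathbf R\times\mathcal Y$ be the set of points

$$\Big(\gamma+J'v+\sum\int_\Omega r_i\bar\ell_i\,dx,\ \ \bar g+Av+\sum r_i\bar q_i-y\Big). \tag{22}$$

Here the sums run over arbitrary finite families of fields, $\gamma\ge0$, $v\in V$, the functions $r_i\in\mathcal Y$ are nonnegative, and $y\in\mathcal Y$ has values in $Q$. The set $\mathcal C$ is convex and contains the origin.

Let $P_0$ be the point (22) given by the basic family with $\gamma=1$, $v=0$, $r_i=1$, and $y=0$. We claim that $P_0\in\operatorname{int}\mathcal C$. For small $e\in\mathcal Y$, the equation $B(v,r)=\Pi e$ has a small solution. The function $y=Av+\sum r_i\bar q_i-e$ is then small and $E$-valued, so its values lie in $Q$. The data $v$, $1+r_i$, and $y$ shift the second component of $P_0$ by $e$. The first component can be adjusted by varying $\gamma$. This proves the claim.

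Assume that $0\in\operatorname{int}\mathcal C$. Then $P_1=-\eta(P_0+(1,0))\in\mathcal C$ for some $\eta>0$. With $c=\eta/(1+\eta)$, we have

$$cP_0+(1-c)P_1=(-c,0).$$

The same convex combination of the data representing $P_0$ and $P_1$ satisfies the hypotheses of Theorem 1 and violates (18). Hence $0\notin\operatorname{int}\mathcal C$.

By the separation theorem, some nonzero continuous functional $(\lambda_0,\mu)$ is nonnegative on $\mathcal C$. Start from the data $\gamma=0$, $v=0$, $r_i=0$, $y=\bar g$, and vary them one at a time. This gives $\lambda_0\ge0$ and (19)–(21).

It remains to prove the continuity assertion of Theorem 3. Fix a family satisfying (11). By (20), $\mu$ is bounded in $\|\cdot\|_0$ on $E$-valued functions. The left-hand side of (21) is a positive functional of $r$, so $|\langle\mu,r\bar q_i\rangle|\le C\|r\|_0$. By (19), $|\langle\mu,Av\rangle|\le C\|v\|_1$. Given $e\in C^\beta$, apply (12) to $\Pi e$ and write

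$$e=Av+\sum r_i\bar q_i+\sum c_je_j+e',$$

where $e'$ is $E$-valued and $\|v\|_1+\|r\|_0+|c|+\|e'\|_0\le C_\alpha\|e\|_\alpha$. It follows that $|\langle\mu,e\rangle|\le C_\alpha\|e\|_\alpha$. Finally, smooth functions are dense in $C^\beta$ with respect to $\|\cdot\|_\alpha$ when $\alpha<\beta$. ∎

If $Q$ has interior points, then (4) and (5) hold automatically, and (19), (20) are the usual conditions for inequality constraints. If every $\xi\ne0$ is noncharacteristic, then (5) again holds automatically. This is the elliptic case, in which $\operatorname{im}A$ is closed in $C^\beta$.

As always in the Lagrange principle, $\lambda_0$ may vanish. In particular, for fixed boundary values, $\mu$ may be concentrated at characteristic points of $\partial\Omega$. The next statement gives conditions that exclude these possibilities.

**Corollary 1.** *Let the hypotheses of Theorem* 2 *hold.*

(a) *If, for every $x\in\bar\Omega$, the convex cone generated by the vectors $\bar q_w(x)$ is $\mathbf R^k$, then one can take $\lambda_0=1$, and $\mu\in L^\infty(\Omega,\mathbf R^k)$.*

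(b) *If $V$ contains all $C^1$ functions vanishing on $\partial\Omega$, and the normal to $\partial\Omega$ is everywhere noncharacteristic, then $|\mu|(\partial\Omega)=0$.*

**Proof.** (a) Fix $x_0$ and $e\in\mathbf R^k$. Finitely many vectors $\bar q_i(x_0)$ generate $\mathbf R^k$ as a cone, and $e$ is a combination of them with strictly positive coefficients. Hence $e=\sum r_i\bar q_i$ near $x_0$ with continuous $r_i>0$. Applying (21) for $e$ and $-e$, we obtain $|\langle\mu,\chi e\rangle|\le C\lambda_0\int_\Omega\chi\,dx$ for continuous $\chi\ge0$ supported near $x_0$. Thus $|\mu|\le C\lambda_0\,dx$ on $\bar\Omega$, which also forces $\lambda_0>0$.

(b) Take $\chi\in C_c^\infty(\mathbf R)$ with $\chi(0)=0$ and $\chi'(0)=1$. Substitute $v=t\chi(\operatorname{dist}(x,\partial\Omega)/t)a(x)$ into (19), with $a$ smooth, and let $t\to0$. By dominated convergence, $\int_{\partial\Omega}\langle\sigma(x,\nu(x))a(x),d\mu\rangle=0$, where $\nu$ is the inner normal. Since $a$ is arbitrary and $\sigma(x,\nu(x))$ is onto, the assertion follows. ∎

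## GENERIC CONSTRAINTS AND EXAMPLES

In this section, $Q=\{0\}$. In the following statement, only the constraint is generic. The objective and the solution are not.

**Proposition 1.** *Let $m>k$ and*

$$M=\tfrac14(m-k)(m-k+1)\,n(n+1)\ge mn+m+n.$$

*Then, for a residual set of mappings $g\in C^\infty(Z,\mathbf R^k)$, conditions* (4) *and* (5) *hold at every feasible $\bar u\in C^1(\bar\Omega)$ that has a noncharacteristic covector at each point of $\bar\Omega$.*

**Proof.** Fix a value of $g_p$ that has a noncharacteristic covector $\xi_0$. Let $\mathcal W$ be the set of matrices $a\otimes\xi\in\ker g_p$ with $\xi$ noncharacteristic. For $\xi$ near $\xi_0$, some fixed $m-k$ coordinates $a'$ of $a$ can be prescribed arbitrarily. The $M$ monomials $a'_ia'_j\xi_{i'}\xi_{j'}$ are therefore linearly independent on $\mathcal W$. Thus the restrictions of quadratic forms to $\mathcal W$ form a space of dimension at least $M$.

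The vectors $g_{pp}[w,w]$, $w\in\mathcal W$, fail to span $\mathbf R^k$ exactly when the restrictions of the $k$ components of $g_{pp}$ are linearly dependent. This condition has codimension at least $M-k+1$. Together with $g(z)=0$, it defines a semialgebraic set of 2-jets of codimension at least $M+1>\dim Z$. By Thom's transversality theorem, the 2-jet of a generic $g$ avoids this set. For such $g$, we have $S_0(x)=\mathbf R^k$ at every point having a noncharacteristic covector. ∎

The inequality in Proposition 1 holds, for instance, for all $m>k$ once $n\ge2m+2$.

**Example 1.** Let $\bar\Omega\subset\mathbf R^3$ be diffeomorphic to $\mathbf T^2\times[0,1]$, with coordinates $(\theta_1,\theta_2,t)$. Let $u=(u_1,u_2)$ take values in $\mathbf C^2$, with free boundary values. By the Baire theorem, there is $c\in\mathbf R$ such that the numbers $\delta_\kappa=\kappa_1+\sqrt2\kappa_2+c$, $\kappa\in\mathbf Z^2$, are all nonzero, while $|\delta_\kappa|\le e^{-|\kappa|}$ on an infinite set $\mathcal K$. Consider the problem

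$$\operatorname{Re}\int u_1\sum_{\kappa\in\mathcal K}|\delta_\kappa|^{1/2}e^{-i\langle\kappa,\theta\rangle}\,d\theta\,dt\to\min,\qquad \mathcal Pu_1=(\partial_{\theta_1}+\sqrt2\,\partial_{\theta_2}+ic)u_1=0.$$

Its data are smooth. The constraint forces $u_1=0$, so $\bar u=0$ is a solution.

Suppose that (19) holds for all smooth $v$ with a distribution $\mu$. Taking $v_1=e^{i\langle\kappa,\theta\rangle}$, we see that $\lambda_0|\delta_\kappa|^{-1/2}$ grows at most polynomially on $\mathcal K$. Hence $\lambda_0=0$. Then $\mu$ annihilates all functions $\chi(t)e^{i\langle\kappa,\theta\rangle}$, so $\mu=0$. The multiplier rule fails.

Now replace the constraint by $\mathcal Pu_1+(\partial_{\theta_1}u_2)^2=0$. The linearization at zero is unchanged. However, the covectors with $\xi_1+\sqrt2\xi_2\ne0$ are noncharacteristic, and the corresponding vectors $\bar q_w=2\xi_1^2a_2^2$ fill $\mathbf C$. By Corollary 1, for every smooth $L$, each $C^1$ local solution in the Lipschitz setting has a bounded multiplier with $\lambda_0=1$.

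**Example 2.** Consider the isometry constraint $Du^{\mathsf T}Du=G(x)$, where $m>n$ and $G$ is smooth and positive definite. Taking $a(z)$ orthogonal to the columns of $p$ gives wave fields with $q_w=2|a|^2\xi\otimes\xi$. These matrices span the symmetric matrices, so (4) holds and Theorem 2 applies. If the boundary values are free, then $\lambda_0>0$. Otherwise, (21) would make $\mu$ positive semidefinite, and (19) with $v=\bar u$ would give $\langle\mu,G\rangle=0$, whence $\mu=0$.

**Example 3.** An incompressible body with inextensible fibers is described by $m=n=3$ and

$$g=(\det p-1,\ |p\zeta(x)|^2-1),$$

where $\zeta$ is a smooth unit vector field. With $p=D\bar u(x)$,

$$\sigma(x,\xi)a=\big(\langle(\operatorname{cof}p)\xi,a\rangle,\ 2\langle\xi,\zeta\rangle\langle p\zeta,a\rangle\big),\qquad \bar q_w=\big(0,\ 2|a|^2\langle\xi,\zeta\rangle^2\big).$$

The system is not elliptic, and (4) fails. On the other hand, the first row of $\sigma$ is nonzero for $\xi\ne0$, and a generic $\xi$ is noncharacteristic, so $S_0(x)=\{0\}\times\mathbf R$. Thus (5) holds. At a $C^{1,\beta}$ local solution with free boundary values, Theorem 3 provides $\lambda_0$, a pressure $\mu_1$, and a fiber tension $\mu_2$. The tension is a measure by (21).

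Suppose, in addition, that $\bar u$ is injective on $\bar\Omega$ and $\langle D\bar u\,\zeta,e\rangle^2>1/3$ for a fixed unit vector $e$. Then $\lambda_0>0$. Indeed, if $\lambda_0=0$, then $\mu_2\ge0$, and the variation $v=(e\otimes e-I/3)\bar u$ shows that $\mu_2=0$. The variations $\tilde v\circ\bar u$ with smooth $\tilde v$ then show that $\mu_1$ annihilates all functions $(\operatorname{div}\tilde v)\circ\bar u$. These are dense in $C^\beta$ with respect to $\|\cdot\|_\alpha$ for $\alpha<\beta$, so $\mu_1=0$.

## THE ABSTRACT PROBLEM

We return to the problem $f(u)\to\min$, $F(u)\in K$, with a local solution $\bar u$. As in [1], $F$ has a Lipschitz second derivative near $\bar u$. The question raised there concerns critical directions $h$ in which $F$ is 2-regular. It asks whether there always exist $\lambda^1$ and $\lambda^2$ in the normal cone $N_K(F(\bar u))$ such that

$$f'(\bar u)+F'(\bar u)^*\lambda^1+(F''(\bar u)[h])^*\lambda^2=0,\qquad F'(\bar u)^*\lambda^2=0. \tag{23}$$

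**Example 4.** Let $X=\mathbf R^3$, let $K$ be the cone of positive semidefinite matrices in the space $Y$ of symmetric $2\times2$ matrices, and put

$$f(u)=u_1^2+2u_2+u_3,\qquad F(u)=\begin{pmatrix}u_1&u_2\\u_2&u_1u_3-u_3^2\end{pmatrix}.$$

Feasible points satisfy $u_3\ge0$ and $u_2^2\le u_1^2u_3$, so $\bar u=0$ is a solution. For $h=(1,0,0)$, we have $f'(0)h=0$, $F'(0)h\in K$, and $F''(0)[h,h]=0$, so $h$ is critical. Equality (3) holds, and it implies 2-regularity with respect to $K$. However, (23) requires $\lambda^1_{11}=0$ and $\lambda^1_{12}=-1$, which is impossible for a negative semidefinite matrix. The answer is therefore negative.

For equality constraints, the mechanism of Lemma 3 has the following abstract counterpart. The case $h=0$ is the classical Lagrange principle.

**Proposition 2.** *Let $K=\{0\}$, let $f$ be twice Fréchet differentiable at the local solution $\bar u$, and let the left-hand side of* (3) *be closed for some $h\in\ker F'(\bar u)$.*

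*Then $\lambda_0f'(\bar u)+F'(\bar u)^*\lambda=0$ for some nonzero $(\lambda_0,\lambda)\in\mathbf R_+\times Y^*$.*

**Proof.** Let $\bar u=0$, $A=F'(0)$, and $W=\ker A$. If $\operatorname{im}A$ is not dense, take $\lambda_0=0$ and a nonzero $\lambda$ annihilating it. Otherwise, (3) holds, and it remains valid with $h$ replaced by any $b\in W$ close to $\pm h$.

By [1, Theorem 1], a direction $b\in W$ in which $F$ is 2-regular belongs to the contingent cone of the feasible set whenever $F''(0)[b,b]\in\overline{\operatorname{im}A}$. Hence $f'(0)b\ge0$ for all $b\in W$ near $\pm h$, and so $f'(0)$ vanishes on $W$.

Put $\Phi(a,b)=Aa+\frac12F''(0)[b,b]$ on $X\times W$. By the Lyusternik–Graves theorem [19], $\Phi$ maps each neighborhood of $(0,h)$ onto a set with nonempty interior, and this set meets $\operatorname{im}A$. After shifting $a$, we obtain a zero $(a_0,b_0)$ of $\Phi$ at which $\Phi'$ is onto.

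If $\|u\|\le\delta t$ and $\|Au\|\le\delta t^2$, then the mapping $(a,b)\mapsto t^{-2}F(u+tb+t^2a)$ differs from $\Phi$ by $O(\delta+t)$ in the $C^1$ norm near $(a_0,b_0)$. By the same theorem, it has a zero there for a fixed small $\delta$ and all small $t>0$. Local minimality and $f'(0)b=0$ now give $f'(0)u\ge-Ct^2$.

For arbitrary $v\in X$ and $\eta>0$, take $u=\delta t^2v/(\|Av\|+\eta)$ with $t$ small. Letting $\eta\to0$ and replacing $v$ by $-v$, we obtain $|f'(0)v|\le(C/\delta)\|Av\|$. The Hahn–Banach theorem yields $\lambda$ with $\lambda_0=1$. ∎

## REFERENCES

1. E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, Dokl. Math. **73**, 340–343 (2006).
2. E. R. Avakov, Zh. Vychisl. Mat. Mat. Fiz. **25**, 680–693 (1985).
3. M. Giaquinta and S. Hildebrandt, *Calculus of Variations I* (Springer-Verlag, Berlin, 1996).
4. L. M. Graves, Bull. Am. Math. Soc. **65**, 374–376 (1959).
5. L. Cesari, Arch. Ration. Mech. Anal. **33**, 339–357 (1969).
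6. R. Klötzler, Beiträge Anal. **8**, 67–75 (1976).
7. P. Le Tallec and J. T. Oden, J. Elasticity **11**, 341–357 (1981).
8. P. Hornung, "A Remark on Constrained von Kármán Theories," arXiv:1307.0033.
9. M. V. Dolgopolik, "Exact Augmented Lagrangians for Constrained Optimization Problems in Hilbert Spaces II: Applications," arXiv:2305.03897.
10. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems* (Kluwer, Dordrecht, 2000).
11. A. A. Agrachev and A. V. Sarychev, Ann. Inst. H. Poincaré Anal. Non Linéaire **13**, 635–690 (1996).
12. A. C. Pipkin, IMA J. Appl. Math. **36**, 85–99 (1986).
13. J. Nash, Ann. Math. **60**, 383–396 (1954).
14. N. H. Kuiper, Indag. Math. **17**, 545–556, 683–689 (1955).
15. M. Gromov, *Partial Differential Relations* (Springer-Verlag, Berlin, 1986).
16. S. Müller and V. Šverák, Ann. Math. **157**, 715–742 (2003).
17. S. Conti, C. De Lellis, and L. Székelyhidi, Jr., in *Nonlinear Partial Differential Equations*, Abel Symp., Vol. 7 (Springer-Verlag, Heidelberg, 2012), pp. 83–116.
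18. S. Agmon, A. Douglis, and L. Nirenberg, Commun. Pure Appl. Math. **17**, 35–92 (1964).
19. A. V. Dmitruk, A. A. Milyutin, and N. P. Osmolovskii, Russ. Math. Surv. **35** (6), 11–51 (1980).
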